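# Superexponential Lower Bounds on Finite 3-Colour Rado Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal E$ be an equation $ax+by=cz$ with positive integer coefficients. Its 3-colour Rado number $R_3(\mathcal E)$ is the least $N$ for which $\{1,\dots,N\}$ cannot be 3-coloured without a monochromatic solution, and is infinite if there is no such $N$. Ahmed, Zaman, and Bright proved cubic and quartic lower bounds for two families of these equations. We show that finite values of $R_3(\mathcal E)$ obey no polynomial bound in the coefficients, and not even an exponential one. Infinitely many triples $a>c>b$ satisfy $10^{a^{3/2}/60}<R_3(\mathcal E)<\infty$, and the Rado number of $51x+y=7z$ is finite but exceeds $10^{51}$. The lower bounds come from explicit colourings by intervals. To obtain finiteness, we prove that $R_3(\mathcal E)<\infty$ whenever $a>c>b$ are pairwise coprime and $4/27<ab^2/c^3<1$. That proof gives no explicit upper bound.

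## 1. Introduction

The known formulas for 3-colour Rado numbers of equations in three variables are polynomials of low degree in the coefficients. In this paper, we ask how large such a number can be while remaining finite.

### 1.1. Combinatorial context

Write $\mathcal E(a,b,c)$ for the equation $ax+by=cz$, where $a,b,c$ are positive integers. An equation is *$k$-regular* if its $k$-colour Rado number $R_k$ is finite, and *regular* if this holds for all $k$. Rado [1] characterized the regular equations and showed that every $\mathcal E(a,b,c)$ is 2-regular. Fox and Kleitman [2] proved that $\mathcal E(a,b,c)$ is regular as soon as it is 24-regular.

In 2022, Chang, De Loera, and Wesley [3] found cubic formulas for $R_3$ in three families of regular equations. They also determined $R_3(\mathcal E(a,b,c))$ for $a,b,c\le 6$, where the largest finite value is $4422$. In 2025, Ahmed, Zaman, and Bright [4] computed values as large as $97875$ and proved

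- $R_3(\mathcal E(a,b,b))\ge a^3+a^2+(2b+1)a+1$ for coprime $a>b\ge3$ with $a^2+a+b>b^2+ab$, and
- $R_3(\mathcal E(a,a,a+1))\ge a^3(a+1)$ for odd $a\ge7$.

Growth in the number of colours is a separate question, studied recently by Sanders [5]. We know of no earlier family for which $R_3(\mathcal E(a,b,c))$ was shown to be finite and superpolynomial in the coefficients.

### 1.2. Our contributions

We prove a lower bound that blows up as $ab^2/c^3$ decreases to $4/27$, together with a finiteness theorem that applies just above this threshold.

**Theorem 1.1.** *If $c\ge7b$ and $\varepsilon=\dfrac{27ab^2}{4c^3}-1$ is positive, then*
$$R_3(\mathcal E(a,b,c))\ge\Big(\frac{2c}{3b}\Big)^{\lfloor\sqrt{24/\varepsilon}\rfloor-4}.$$

**Theorem 1.2.** *If $a>c>b\ge1$ are pairwise coprime and $4/27<ab^2/c^3<1$, then $R_3(\mathcal E(a,b,c))$ is finite.*

Together they give our main result.

**Theorem 1.3.**

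1. $10^{51}<R_3(\mathcal E(51,1,7))<\infty$.
2. *If $n\ge4$ and $n\not\equiv2\pmod3$, then $(2n)^{9n^{3/2}}\le R_3(\mathcal E(4n^3+1,1,3n))<\infty$.*
3. *Infinitely many triples $a>c>b$ satisfy $10^{a^{3/2}/60}<R_3(\mathcal E(a,b,c))<\infty$.*

The constant $4/27$ in Theorem 1.2 cannot be lowered (Observation 2.2). For instance, $R_3(\mathcal E(50,1,7))=\infty$.

Cyclic colourings of geometrically growing intervals were used in [2] and [3, Lemma 3.1] to show that Rado numbers are infinite. In our setting, the common ratio $r$ of such a colouring should satisfy $br^3-cr^2+a\le0$. This cubic has a double root at the threshold and no positive root above it. Just above the threshold, we let the ratio drift slowly, and the colouring survives for about $\varepsilon^{-1/2}$ intervals.

Most of the work lies in Theorem 1.2. Its proof uses a Fourier limit in the spirit of Szegedy [6], sumset theorems of Kneser [7], Griesmer [8], and Vosper [9], and the familiar device of lifting a 3-colouring to a height function.

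Throughout, $\alpha=a/c$ and $\beta=b/c$. A *solution* is a real triple with $\alpha x+\beta y=z$, and the colours are the elements of $\mathbb Z/3$.

## 2. Explicit Results

### 2.1. Construction of the partition

**Lemma 2.1.** *Let $1=p_0<p_1<\dots<p_J$ be real numbers such that*
$$p_{j+1}\le\alpha p_j,\qquad p_{j+1}\le\beta p_{j+3},\qquad \alpha p_{j+1}+\beta p_{j+4}\le p_{j+3},$$
*each inequality holding for all $j\ge0$ for which its terms are defined. Then $R_3(\mathcal E(a,b,c))\ge p_J$.*

*Proof.* Give $P_j=[p_j,p_{j+1})$ the colour $j\bmod3$. Let $(x,y,z)$ be a solution in $[1,p_J)$ with $x\in P_i$, $y\in P_{i'}$, and $i\equiv i'\pmod 3$. Put $j=\max(i,i'-3)$.

One of the first two inequalities gives $z>p_{j+1}$. If $j+4\le J$, then $z<\alpha p_{j+1}+\beta p_{j+4}\le p_{j+3}$. Otherwise $z<p_J$ with $J\le j+3$. In both cases $z$ lies in $P_{j+1}$ or $P_{j+2}$, so its colour differs from that of $x$ and $y$. ∎

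**Observation 2.2.** If $c\ge7b$ and $2c^2/(3b)\le a\le4c^3/(27b^2)$, then $R_3(\mathcal E(a,b,c))=\infty$. Indeed, $r=2/(3\beta)$ satisfies $r\le\alpha\le r^2/3$, so $p_j=r^j$ meets the conditions of Lemma 2.1 for every $J$.

### 2.2. Proof of Theorem 1.1 (lower bound)

Put $r=2/(3\beta)\ge14/3$, so that $\alpha=(1+\varepsilon)r^2/3$. Let $M=\lfloor\sqrt{24/\varepsilon}\rfloor$ and $J=M-4$. We may assume $J\ge1$. For $0\le j\le J$, define
$$q_j=(j+2)(M-2-j),\qquad p_j=r^jq_j/q_0 .$$
Then $p_0=1$ and $p_J=r^J$.

Since $2/3\le q_{j+1}/q_j\le3/2$, we have
$$1<\frac{2r}3\le\frac{p_{j+1}}{p_j}\le\frac{3r}2\le\frac{r^2}3<\alpha,\qquad \frac{\beta p_{j+3}}{p_{j+1}}\ge\frac{8r}{27}>1 .$$
The third condition of Lemma 2.1 reads
$$\frac{1+\varepsilon}3\,q_{j+1}+\frac23\,q_{j+4}\le q_{j+3}.$$
It holds because $\frac13q_{j+1}+\frac23q_{j+4}=q_{j+3}-2$ and $\frac\varepsilon3q_{j+1}\le\varepsilon M^2/12\le2$. ∎

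### 2.3. Proof of Theorem 1.3 (large finite values)

In each case we apply Theorems 1.1 and 1.2.

(1) Here $\varepsilon=5/1372$ and $M=81$. The lower bound is $(14/3)^{77}>10^{51}$.

(2) The coefficients are pairwise coprime and $\varepsilon=1/(4n^3)$. For $n\ge4$ we have $\sqrt{96n^3}-5\ge9n^{3/2}$.

(3) The equation $w^2-1092b^2=-3$ has the solution $(w,b)=(33,1)$. The ring $\mathbb Z[\sqrt{1092}]$ has a unit greater than $1$ of norm $1$, and some power of this unit is congruent to $1$ modulo $3276=36\cdot91$. Hence there are infinitely many positive solutions with $(w,b)\equiv(33,1)\pmod{3276}$. For each of them put
$$c=\frac{w+1}2,\qquad a=\frac{364(c+1)}9 .$$
Then $c\equiv17\pmod{18}$, so $a$ is an integer. Also $c^2-c+1=273b^2$, which gives $27ab^2=4(c^3+1)$.

Since $c$ is odd, this identity shows that $\gcd(ab,c)=1$. A common divisor of $b$ and $c+1$ divides $3$, and $b\equiv1\pmod{3276}$, so $\gcd(a,b)=1$. Finally, $16b<c<a<43c$ and $\varepsilon=c^{-3}$. The Rado number is therefore finite, and its base-10 logarithm is at least $\sqrt{24}\,(a/43)^{3/2}-5$. This exceeds $a^{3/2}/60$ for large $a$. ∎

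## 3. General Results

In this section and in Appendix B, we fix $a,b,c$ as in Theorem 1.2 and suppose, for a contradiction, that $R_3(\mathcal E(a,b,c))=\infty$. Note that $\alpha>1>\beta$, and that $\log\alpha/\log\beta$ is irrational by coprimality.

### 3.1. Passing to a limit colouring

For a subset $T$ of an abelian group and $n\ge1$, write $T/n=\{u:nu\in T\}$. Haar probability measure is denoted by $\mu$. We say that three measurable sets $X,Y,Z$ *avoid zero* if $\{(u,v):u\in X,\ v\in Y,\ -u-v\in Z\}$ is null.

**Lemma 3.1.** *There exist*

- *a compact metrizable abelian group $G$ whose open subgroups are exactly the groups $nG$, with $G/nG\cong\mathbb Z/n$,*
- *a number $\eta>0$ and a conull set $\Omega\subseteq(0,\eta)$, and*
- *a measurable 3-colouring of $(0,\eta)\times G$, in which colour $i$ has fibre $S_i(t)\subseteq G$ over $t$,*

*such that, for every solution $(x,y,z)\in\Omega^3$ and every colour $i$, the following sets avoid zero:*
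$$S_i(x)/(bc),\qquad S_i(y)/(ac),\qquad -S_i(z)/(ab).\tag{1}$$

*Proof.* Put $\eta=1/(a+b+c)$. For each large prime $q$, colour the integers in $[1,\eta q]$ with no monochromatic solution. Let $f_{i,q}$ be the indicator of colour $i$, viewed as a function on $\mathbb Z/q$. In this range $ax+by\equiv cz\pmod q$ forces equality, so the normalized Fourier coefficients satisfy
$$\sum_\theta\hat f_{i,q}(a\theta)\,\hat f_{i,q}(b\theta)\,\hat f_{i,q}(-c\theta)=0.\tag{2}$$

Take a nonprincipal ultraproduct of the fields $\mathbb Z/q$. It has characteristic zero. For $\theta=(\theta_q)$ in this field, let $w_i(\theta)$ be the ultralimit of $\hat f_{i,q}(\theta_q)$. Parseval's identity gives $\sum|w_i|^2\le1$. Hence the $\mathbb Q$-span $V$ of $1$ and the supports of the $w_i$ is countable.

List the terms of (2) by decreasing $|\hat f_{i,q}(a\theta)|$. By Parseval and Cauchy–Schwarz, those after the $K$th contribute at most $K^{-1/2}$. Thus (2) also holds for $w_i$, with the sum taken over $V$.

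Let $\Gamma=\operatorname{Hom}(V,\mathbb R/\mathbb Z)$, and let $F_i\in L^2(\Gamma)$ have Fourier coefficients $w_i$. Since $w_i$ is positive definite, $F_i\ge0$. Comparing Fourier coefficients gives $\sum_iF_i(\gamma)=1_{(0,\eta)}(\gamma(1))$. The limit of (2) says that
$$\iint F_i(bc\gamma)\,F_i(ac\gamma')\,F_i(ab(\gamma+\gamma'))\,d\gamma\,d\gamma'=0.\tag{3}$$

Let $G=\{\gamma:\gamma(1)=0\}$. Its dual is $V/\mathbb Z$, whose finite subgroups are the groups $\frac1n\mathbb Z/\mathbb Z$. So $G$ has the stated open subgroups.

Choose a $\mathbb Q$-linear map $\lambda\colon V\to\mathbb R$ with $\lambda(1)=1$. Then $(t,u)\mapsto t\lambda+u$ identifies $[0,1)\times G$ with $\Gamma$ as a measure space. Give almost every $(t,u)\in(0,\eta)\times G$ the first colour $i$ with $F_i(t\lambda+u)>0$. By (3), the sets (1) avoid zero for almost every solution $(x,y,z)=(bcs,\,acs',\,ab(s+s'))$ in $(0,\eta)^3$.

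Let $\Omega$ be the set of common Lebesgue points of the maps $t\mapsto1_{S_i(t)}\in L^1(G)$. Any solution in $\Omega^3$ can be approximated by solutions of the preceding kind, with all three fibres converging in $L^1$. Avoiding zero is preserved under this limit. ∎

### 3.2. Sumsets in the fibre

Note that $\mu(T/n)=n\,\mu(T\cap nG)$. Call $T\subseteq G$ *persistent* if this is positive for every $n$. Adapting a term from [10], we call three persistent sets that avoid zero a *trio*. A trio is *tight* if its measures sum to $1$. If $(X,Y,Z)$ is a trio, then so is $(X/n,Y/n,Z/n)$.

An *arc set* is a set that agrees almost everywhere with $\varphi^{-1}(I)$, where $\varphi\colon G\to\mathbb R/\mathbb Z$ is a continuous surjective homomorphism and $I$ is an arc.

We use two results on sets $A,B$ of positive measure in a compact abelian group. Here $\mu_*$ is inner measure.

**Kneser's theorem** [7, Satz 1]. *If $\mu_*(A+B)<\mu(A)+\mu(B)$, then $A+B$ is a union of cosets of an open subgroup.*

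**Griesmer's theorem** [8, Theorem 1.3]. *If $\mu_*(A+B)=\mu(A)+\mu(B)$, then one of the following holds, where $K$ denotes some open subgroup.*

- **(P)** *$A+K$ and $B+K$ differ from $A$ and $B$ by null sets.*
- **(E)** *There are measurable $A'\supseteq A$ and $B'\supseteq B$ with $\mu(A')+\mu(B')>\mu(A)+\mu(B)$ and $\mu_*(A'+B')=\mu_*(A+B)$.*
- **(K)** *Up to null sets, $A$ and $B$ are translates of preimages of arcs under a continuous surjective homomorphism $K\to\mathbb R/\mathbb Z$.*
- **(QP)** *There are partitions $A=A_0\cup A_1$ and $B=B_0\cup B_1$ with $A_1\cup B_1\neq\emptyset$. The set $A_0$ is nonempty and lies in one $K$-coset, which misses $A_1$, and $A_1+K$ differs from $A_1$ by a null set. The same holds for $B_0,B_1$.*

**Lemma 3.2.** *Let $(X,Y,Z)$ be a trio and let $W=\{1_X*1_Y>0\}$. Then*
$$\mu(X)+\mu(Y)\le\mu(W)\le1-\mu(Z).$$
*If the trio is tight, then $-Z=G\setminus W$ almost everywhere, and one of the following holds:*

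1. *$X/n$ is an arc set for some $n$;*
2. *for some $N>1$, the parts of $X,Y,Z$ outside $NG$ are unions of cosets of $NG$, up to null sets.*

*Proof.* The set $W\cap(-Z)$ is null. Since $Z$ is persistent, $W$ contains no open subgroup, even up to a null set. Consequently neither $X$ nor $Y$ contains one.

Choose symmetric neighbourhoods of $0$ along which almost every point of $X$, and of $Y$, is a density point, and discard the remaining points. Then $X+Y\subseteq W$. The set $X+Y$ meets every open subgroup and contains none, so Kneser's theorem gives $\mu_*(X+Y)\ge\mu(X)+\mu(Y)$. This proves the inequalities.

If the trio is tight, equality holds throughout, and Griesmer's theorem applies to $X,Y$.

- In case (P), $X$ contains $K$ up to a null set, which is impossible.
- In case (E), Kneser's theorem shows that $A'+B'$ is a union of cosets of an open subgroup, including the subgroup itself. As $X+Y$ has full inner measure in $A'+B'$, this is also impossible.
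- In case (K), persistence places $X$ in $K=nG$ itself, giving alternative 1.
- In case (QP), both $X$ and $Y$ meet $K$ without filling it, so $A_0,B_0\subseteq K$ and $K\ne G$. Outside $K$, the functions $1_X$, $1_Y$, and $1_X*1_Y$ are $K$-periodic almost everywhere. This gives alternative 2. ∎

### 3.3. Proof of Theorem 1.2 (finiteness)

We reduce the theorem to the following propositions, proved in Appendices A and B.

**Proposition 3.3.** *Let $\alpha>1>\beta>0$, with $\log\alpha/\log\beta$ irrational and $4/27<\alpha\beta^2<1$. For any $\eta>0$, every measurable 3-colouring of a conull subset of $(0,\eta)$ has a monochromatic solution.*

**Proposition 3.4.** *In Lemma 3.1, it is impossible that all three sets $S_i(t)$ are persistent for almost every $t$.*

*Proof of Theorem 1.2.* Put $\delta_i(t,n)=\mu(S_i(t)/n)$, and average it over the divisors $n$ of $(k!)^k$. As $k\to\infty$, these averages are asymptotically unchanged when $n$ is multiplied by a fixed integer. By weak compactness in $L^2$ and Mazur's lemma, suitable convex combinations of later and later averages converge almost everywhere, simultaneously for the three colours. Call the limits $\bar\delta_i(t)$, and shrink $\Omega$ by a null set so that they exist on $\Omega$.

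We have $\sum_i\bar\delta_i(t)=1$. If $\bar\delta_i(t)>0$, then $S_i(t)$ is persistent. Apply Lemma 3.2 to the sets (1) divided by $n$, and average over $n$. For every solution in $\Omega^3$, this gives
$$\bar\delta_i(x),\bar\delta_i(y),\bar\delta_i(z)>0\quad\Longrightarrow\quad\bar\delta_i(x)+\bar\delta_i(y)+\bar\delta_i(z)\le1.\tag{4}$$

Let $E=\{t\in\Omega:\bar\delta_i(t)=1/3\text{ for all }i\}$. Give each $t\in\Omega\setminus E$ the first colour with $\bar\delta_i(t)>1/3$. By (4), this colouring has no monochromatic solution. Proposition 3.3 therefore shows that $E$ has positive measure in every interval $(0,\eta')$.

By (4) again, if two coordinates of a solution in $\Omega^3$ lie in $E$, then so does the third. Letting $y$ or $x$ tend to $0$ in $E$, we obtain $1_E(\alpha t)=1_E(t)$ and $1_E(\beta t)=1_E(t)$ for almost every $t$ for which the arguments lie in $(0,\eta)$. So $s\mapsto1_E(e^s)$ has two incommensurable periods on a half-line, and is constant almost everywhere. Thus $E$ is conull, contradicting Proposition 3.4. ∎

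## 4. Conclusion

Among the equations $ax+by=cz$, the polynomial growth seen in [3, 4] is far from the worst case. Finite 3-colour Rado numbers can exceed $10^{H^{3/2}/60}$, where $H$ is the largest coefficient. Already for $51x+y=7z$, the direct SAT encoding of [3, 4] would need more than $10^{51}$ variables before becoming unsatisfiable.

Since $\varepsilon\ge1/(4c^3)$, Theorem 1.1 cannot give more than $\exp(O(H^{3/2}\log H))$. We do not know whether other colourings do better. It remains open to make Theorem 1.2 quantitative.

## A. Proof of Proposition 3.3

Suppose that none of the colour classes $C_i$ contains a solution. Decrease $\eta$ so that each $C_i$ is either null or has positive measure in every interval $(0,\eta')$.

Let $K_i\subseteq[0,\eta)$ consist of the points all of whose neighbourhoods meet $C_i$ in positive measure. It is relatively closed and has no isolated points. Put $L(t)=\{i:t\in K_i\}$, so that $\emptyset\ne L(t)\subseteq L(0)$.

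Call $t>0$ *single*, *double*, or *triple* according to the size of $L(t)$. A *jump* is a double point with one colour almost everywhere just to its left and the other just to its right.

### A.1. Local properties

We use two basic facts.

**(F1)** Fix one coordinate of a solution at a point of $K_i$, and let the other two vary. Then they are almost never both in $C_i$. This is clear if the fixed coordinate is in $C_i$, and it extends to $K_i$ by continuity of translation in $L^1$.

**(F2)** If a solution has $L(x)\cap L(y)\cap L(z)\ne\emptyset$, then none of its coordinates is single. To see this, apply (F1) while fixing a coordinate other than the single one.

**Lemma A.1.** *Let $(x,y,z)$ be a solution with $x\ge0$ and $y>0$. Suppose $L(y)\cup L(z)\subseteq\{i,j\}\subseteq L(x)$, where $i\neq j$. Then $y+s$ and $z+\beta s$ have different colours for almost all $s$ near $0$. Near $y$, up to a null set, $1_{C_i}$ is nondecreasing if $K_i$ accumulates at $x$ from the right, and nonincreasing if it does so from the left. The same holds with $(x,\alpha)$ and $(y,\beta)$ exchanged.*

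*Proof.* The first assertion follows from (F1). Let $x+d\in K_i$ with $d\ne0$ small. For almost every small $s$, if $y+s$ has colour $i$, then $z+\alpha d+\beta s$ has colour $j$, and so $y+s+\alpha d/\beta$ has colour $i$. Letting $d\to0$ from one side determines the sign of the distributional derivative of $1_{C_i}$ near $y$. ∎

This has two consequences.

**(F3)** Suppose the coordinates of a solution are all double, with the same set $L$. Then all three are jumps. The two colours appear in the same order at $x$ and $y$, and in the opposite order at $z$.

**(F4)** No double point $t$ has $L(\alpha t)=L(t)$ or $L(\beta t)=L(t)$. Otherwise Lemma A.1, with one coordinate equal to $0$, makes the indicators of both colours nondecreasing near $t$, and hence constant.

**Lemma A.2.** *Triple points do not accumulate at $0$.*

*Proof.* Suppose they do. The non-triple points form an open set. By Steinhaus's theorem, $\alpha C_i+\beta C_i$ contains intervals arbitrarily close to $0$. These intervals miss $C_i$, so they consist of non-triple points.

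Let $\sigma$ be triple. The numbers $\alpha^k\beta^l\sigma$ with $k,l\ge0$ are dense in $(0,\infty)$, so one of them is non-triple and less than $\sigma$. Walk to it from $\sigma$, multiplying first by the factors $\beta$ and then by the factors $\alpha$. The walk stays in $(0,\sigma]$. Hence there are triple points $\tau\to0$ for which $\alpha\tau$ or $\beta\tau$ is not triple.

The two cases are alike. Passing to a subsequence and renaming colours, assume that $2\notin L(\alpha\tau)$ for all these $\tau$. Fix one of them, $\tau_0$. For much smaller $\tau$, Lemma A.1 applies to the solution with $x=\tau_0$ and $y=\alpha\tau$. So $1_{C_0}$ is monotone near $\alpha\tau$.

On the other hand, (F1) shows that $s$ and $\alpha\tau+\beta s$ have different colours for almost all small $s>0$. Thus both $K_0$ and $K_1$ accumulate at $\alpha\tau$ from the right. This contradicts monotonicity. ∎

### A.2. The height function

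Decrease $\eta$ so that no point is triple. Put $d_i(t)=\min(1,\operatorname{dist}(t,K_i))$. On $K_i\setminus\{0\}$, consider the function
$$i+\frac{d_{i-1}}{d_{i-1}+d_{i+1}}\pmod 3 .$$
These functions agree on overlaps, so they define a continuous map to $\mathbb R/3\mathbb Z$. Lift it to a continuous function $h\colon(0,\eta)\to\mathbb R$.

For an integer $j$, we have $L(t)=\{j\}$ when $j<h(t)<j+1$, and $L(t)=\{j-1,j\}$ when $h(t)=j$. At a jump $t$, the function $h-h(t)$ is strictly positive on one side and strictly negative on the other, near $t$.

Apply (F2) and (F4) to the solutions $(t,0,\alpha t)$ and $(0,t,\beta t)$. By continuity, there are integers $m,n$ such that
$$3m<h(\alpha t)-h(t)<3m+3,\qquad 3n<h(\beta t)-h(t)<3n+3.$$
The same facts show that if either term of such a difference is an integer, then the difference lies in $[3m+1,3m+2]$ or $[3n+1,3n+2]$, respectively.

Replacing $h$ by $-h$ and renaming colours if necessary, we may assume $n\le-1$. For integers $j$, the preceding bounds and (F2) now show that $h(t)\le j$ implies $h(\beta t)\le j-1$. Hence $h(t)\to-\infty$ as $t\to0$.

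Below, *eventually* means for all sufficiently negative integers $j$. Let $p_j$ be the least $t$ with $h(t)=j$. It is eventually defined, increases with $j$, and tends to $0$ as $j\to-\infty$. Put
$$x_j=\alpha p_{j-3m},\qquad y_j=\beta p_{j-3n}.$$
We have $h(x_j)\ge j+1$ and $h(p_{j+2}/\alpha)\ge j-3m$, and similarly for $\beta$. Therefore, eventually,
$$p_{j+1}\le x_j\le p_{j+2},\qquad p_{j+1}\le y_j\le p_{j+2}.\tag{5}$$
The inequalities for $y_j$ imply
$$p_{j-3|n|}\le\beta p_j\le p_{j-1}.\tag{6}$$

### A.3. A winding number argument

For $k\ge0$, consider the statements
$$(A_k)\quad x_j+y_{j-3k}\le p_{j+2}\ \text{ eventually},\qquad\qquad(B_k)\quad x_j+y_{j-3k}\ge p_{j+4}\ \text{ eventually}.$$

**Lemma A.3.** *For each $k\ge0$, one of $(A_k)$ and $(B_k)$ holds.*

*Proof.* Suppose both fail. Define
$$f(u)=h(u/\alpha)+3m,\qquad g(v)=h(v/\beta)+3n+3k,\qquad e(w)=h(w)-3.$$
Then $f$ and $g$ first reach the value $j$ at $x_j$ and $y_{j-3k}$, respectively. We count the zeros of
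$$\Psi(u,v)=\big(f(u)-g(v),\ f(u)-e(u+v)\big).$$

*Every zero is isolated and has index $+1$.* At a zero, (F2) and (F3) apply to the solution $(u/\alpha,v/\beta,u+v)$. So for some $\sigma=\pm1$, small increments of $f,g,e$ have the signs of
$$\sigma\Delta u,\qquad\sigma\Delta v,\qquad-\sigma(\Delta u+\Delta v).$$
These signs all agree only when $\Delta u=\Delta v=0$. The zero is therefore isolated. Moreover, interpolating linearly between the increments and these three linear forms creates no other nearby zero. The resulting linear map $\sigma(\Delta u-\Delta v,\,2\Delta u+\Delta v)$ has determinant $3$, so the index is $+1$.

*The outer edge.* Choose a very negative $j$ with $p_{j+2}<x_j+y_{j-3k}$. Put $s=p_{j+2}$, so that $e(s)=j-1$. If $u+v=s$ and $f(u)=g(v)$, the common value is less than $j$, because $u<x_j$ or $v<y_{j-3k}$. By (F2), it is at most $j-1$.

If it ever equals $j-1$, then $s$ is a jump by (F3). In that case increase $s$ slightly, so that $j-1<e(s)<j$. The same reasoning still bounds the common value by $j-1$. In either case,
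$$u+v=s\ \text{ and }\ f(u)=g(v)\quad\Longrightarrow\quad f(u)<e(s).\tag{7}$$

*The inner corner.* Choose $i$ with $x_i+y_{i-3k}<\min(p_{i+4},s)$, and put $(u_0,v_0)=(x_i,y_{i-3k})$. Then $e(u_0+v_0)<i+1$, so (F2) gives $e(u_0+v_0)\le i$.

If equality holds, then by (F3) the functions $f,g$ cross the level $i$ upwards while $e$ crosses it downwards. In that case replace $u_0,v_0$ by the first points at which $f,g$ reach a common level slightly above $i$. In either case, $u_0+v_0<s$, and $u_0,v_0$ are the first points at which $f,g$ reach some level $\zeta>e(u_0+v_0)$.

*The boundary.* Choose $\rho>0$ so small that $g(\rho)<\min_{[u_0,s]}f$ and $f(\rho)<\min_{[v_0,s]}g$, with $\rho<\min(u_0,v_0)$. Traverse anticlockwise the polygon with vertices
$$(u_0,v_0),\quad(u_0,\rho),\quad(s-\rho,\rho),\quad(\rho,s-\rho),\quad(\rho,v_0).$$
At the first vertex, $\Psi$ lies on the positive vertical axis. It then lies in the open right half-plane along the first two sides. By (7), it avoids the nonnegative vertical axis along the third side. It returns through the open left half-plane along the last two sides.

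Its winding number is therefore $-1$. But this number equals the sum of the indices of the zeros inside the polygon, which is nonnegative. ∎

### A.4. The contradiction

If $(B_k)$ holds, then (5) and (6) give $p_{j+4}/p_{j+2}\le1+\beta^{\lfloor k/|n|\rfloor}$ eventually. For large $k$, this is incompatible with $p_j/p_{j-3|n|}\ge1/\beta$. So $(A_k)$ holds for large $k$.

Next, $(A_{k+1})$ and $(B_k)$ together would give
$$x_{j+2}+y_{j-3k-1}\le p_{j+4}\le x_j+y_{j-3k}$$
eventually. Sum the resulting inequalities $x_{j+2}-x_j\le y_{j-3k}-y_{j-3k-1}$ over $j\le J$, for a very negative $J$. By (5), this yields
$$x_{J+2}+x_{J+1}\le y_{J-3k}\le p_{J+2}\le x_{J+1},$$
which is false. Thus $(A_{k+1})$ implies $(A_k)$, and so $(A_0)$ holds.

By (5), the AM–GM inequality, and $(A_0)$, we have eventually
$$p_{j+1}^3\le x_jy_j^2=\alpha\beta^2\,p_{j-3m}\,p_{j-3n}^2\le\tfrac4{27}(x_j+y_j)^3\le\tfrac4{27}\,p_{j+2}^3.\tag{8}$$
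By (6), the numbers $\log(p_{j+1}/p_j)$ are bounded. Choose longer and longer intervals of indices on which their averages converge, say to $\Lambda\ge0$. Divide (8) by $p_j^3$, take logarithms, and average over these intervals. We obtain
$$3(m+2n+1)\Lambda\le\log(\alpha\beta^2)\le\log\tfrac4{27}+3(m+2n+2)\Lambda.$$
If $m+2n\ge-1$, then $\alpha\beta^2\ge1$. If $m+2n\le-2$, then $\alpha\beta^2\le4/27$. Both contradict the hypothesis. ∎

## B. Proof of Proposition 3.4

Suppose otherwise, and shrink $\Omega$ by a null set so that every $S_i(t)$ with $t\in\Omega$ is persistent. For any solution in $\Omega^3$ and any $n$, the sets (1) divided by $n$ form three trios, one for each colour. Their nine measures sum to $3$, so all three are tight by Lemma 3.2. Thus
$$\delta_i(x,bcn)+\delta_i(y,acn)+\delta_i(z,abn)=1.\tag{9}$$
We ignore null subsets of $G$ from now on.

### B.1. There are no arc sets

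Let $t$ and $(\alpha+\beta)t$ lie in $\Omega$, and suppose that $S_i(t)/n=\varphi^{-1}(I)$ is an arc set. The solution $(t,t,(\alpha+\beta)t)$ gives a tight trio with $X=(bc\varphi)^{-1}(I)$ and $Y=(ac\varphi)^{-1}(I)$. In the notation of Lemma 3.2, we have $0<\mu(W)=2|I|<1$.

Since $\gcd(a,b)=1$, the set $W$ is the preimage under $\varphi$ of the union of $abc$ equally spaced arcs, each of length $|I|/(bc)+|I|/(ac)$. So $\mu(W)=\min(1,(a+b)|I|)$. This is a contradiction because $a+b>2$.

### B.2. Density identities

Apply $\partial_x\partial_y$ to (9) in the sense of distributions, with $z=\alpha x+\beta y$. This shows that $\delta_i(\cdot,n)$ is almost everywhere affine on $(0,\eta)$ whenever $ab\mid n$. Let $\delta_i(n)\in[0,1]$ be its constant term. For these $n$ and almost every $t$,
$$|\delta_i(t,n)-\delta_i(n)|\le t/\eta,\qquad\delta_i(bcn)+\delta_i(acn)+\delta_i(abn)=1.$$

We claim that there is a multiple $n_0$ of $ab$ such that
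$$|\delta_i(k^2n)+\delta_i(kln)+\delta_i(l^2n)-1|<1/200\tag{10}$$
for all colours $i$, all distinct $k,l\in\{a,b,c\}$, and all multiples $n$ of $n_0$.

If not, take counterexamples $n$ divisible by growing powers of $abc$, with $i,k,l$ fixed. A subsequence of the functions $(r,s)\mapsto\delta_i(k^2n\alpha^{-r}\beta^{-s})-\frac13$ converges pointwise to a bounded function $\psi$ on $\mathbb Z^2$ with
$$\psi(r,s)+\psi(r+1,s)+\psi(r,s+1)=0.$$
The Fourier transform of $\psi$ is a distribution supported on the two zeros of $1+z_1+z_2$ with $|z_1|=|z_2|=1$. So $\psi$ is a combination of $\omega^{r-s}$ and $\omega^{s-r}$ with polynomial coefficients, where $\omega$ is a primitive cube root of unity. Boundedness makes the coefficients constant.

Hence any three consecutive values of $\psi$ in direction $(1,0)$, $(0,1)$, or $(1,-1)$ sum to zero. Since $l/k$ is one of $\alpha^{\pm1},\beta^{\pm1},(\alpha/\beta)^{\pm1}$, this contradicts the choice of the counterexamples, and (10) follows.

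Now fix a solution in $\Omega^3$ whose coordinates are less than $\eta/600$ and avoid the exceptional null sets above, and for which $(\alpha+\beta)x\in\Omega$. Let $\mathcal T$ consist of the sets $\pm S_i(t)/n$ with $t\in\{x,y,z\}$ and $n_0\mid n$.

**Lemma B.1.** *Let $T\in\mathcal T$ and let $p$ be prime. If $T\setminus pG$ is a union of $m\ge0$ cosets of $pG$, then $p\ge7$, $m\ge2$, and $9(m+1)\le4p$.*

*Proof.* By pairwise coprimality, two coefficients $k,l\in\{a,b,c\}$ are prime to $p$. For each $d\in\{k^2,kl,l^2\}$, we have
$$p\,\mu(T/d)=m+\mu(T/(dp)).$$
By (10) and the choice of solution, both $\sum_d\mu(T/d)$ and $\sum_d\mu(T/(dp))$ are within $1/100$ of $1$. Hence $|3m+1-p|<(p+1)/100$. This is impossible for $p\le5$. For $p\ge7$ it gives the other two conclusions. ∎

### B.3. A quotient of prime order

Divide the sets (1) for our fixed solution by $n_0$. By Section B.1, the trio of colour $0$ satisfies alternative 2 of Lemma 3.2 for some $N>1$. Choose a prime $p\mid N$ and divide all nine sets further by $N/p$. Call the resulting trios $(X_i,Y_i,Z_i)$.

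Outside $pG$, the sets $X_0,Y_0,Z_0$ are unions of $m_1,m_2,m_3$ cosets of $pG$, respectively. Each of these numbers is at least $2$ by Lemma B.1. Tightness before and after dividing by $p$ gives $m_1+m_2+m_3=p-1$.

Let $A,B\subseteq\mathbb Z/p$ be the sets of cosets met by $X_0,Y_0$. Both contain $0$. Moreover, $0+0$ is the only representation of $0$ in $A+B$, since otherwise $W\supseteq pG$. Outside $pG$, the set $-Z_0$ fills exactly the cosets not in $A+B$. Thus
$$|A+B|=p-m_3=|A|+|B|-1\le p-2.$$

Vosper's theorem [9] states that subsets $A,B$ of $\mathbb Z/p$ with $|A|,|B|\ge2$ and $|A+B|=|A|+|B|-1\le p-2$ are arithmetic progressions with a common difference. As $0$ is uniquely represented, it is the first term of both progressions or the last term of both.

We can therefore choose the isomorphism $G/pG\cong\mathbb Z/p$ so that the nonzero cosets occupied by $X_0,Y_0,Z_0$ are
$$\{-1,\dots,-m_1\},\qquad\{-1,\dots,-m_2\},\qquad\{-1,\dots,-m_3\}.$$
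Put $m=\max(m_1,m_2,m_3)$. Then $3m\ge p-1$ and $9(m+1)\le4p$. On the cosets $1,\dots,p-1-m$, each of the three colourings $(X_i)$, $(Y_i)$, $(Z_i)$ uses only colours $1$ and $2$.

### B.4. The remaining two colours

Call a coset $t$ *middle* if $m+1\le t\le p-1-m$. In that case $-t$ is middle too. For $i=1,2$, let $U_i$ and $V_i$ be the parts of $Y_i$ and $-Z_i$ in a middle coset $t$.

For almost every $u\in X_i\cap pG$, the sets $U_i+u$ and $V_i$ are disjoint. So $\mu(U_i)+\mu(V_i)\le1/p$, and summing over $i=1,2$ forces equality. Hence $U_1+u$ is the complement of $V_1$ in the coset $t$, for almost every $u\in X_1\cap pG$.

It follows that $X_1\cap pG$ lies in one coset of the closed subgroup $H=\{u\in pG:U_1+u=U_1\}$. Since $X_1$ is persistent, $H$ is open and this coset is $H$ itself. If $H\neq pG$, then $X_1/p\subseteq p'G$ for some prime $p'$, which Lemma B.1 rules out. So $H=pG$.

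Thus $(Y_i)$ is constant on $t$, and $(Z_i)$ takes the other colour on $-t$. The same argument applies to any ordered pair of the three colourings. Consequently all three have one common colour on each middle coset $t$, and the other colour on $-t$.

Say that a coset *has* a colour if all three colourings take that colour throughout it. Since the trios avoid zero, we obtain the following rule.

> If $t_1,t_2,t_3\in[1,p-1-m]$ sum to $p$, and $t_1,t_2$ have the same colour, then $t_3$ has the other colour.

The coset $t_0=(p-1)/2$ is middle. Call its colour blue and the other colour green. We apply the rule four times.

1. The triple $(t_0,t_0,1)$ shows that $1$ is green.
2. If $t\in[m+2,t_0]$ is blue, then $p-t$ is green, and $(1,p-t,t-1)$ shows that $t-1$ is blue. Hence $[m+1,t_0]$ is blue, and $p-m-1$ is green.
3. Sums of two elements of $[m+1,t_0]$ cover $[2m+2,p-1]$. Hence $[1,p-2m-2]$ is green.
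4. For $t\in[1,p-2m-2]$, the triple $(t,\,p-m-1,\,m+1-t)$ shows that $m+1-t$ is blue. Hence $[3m+3-p,m]$ is blue, where $3m+3-p\ge2$.

The whole interval $[3m+3-p,t_0]$ is therefore blue. Since $3(3m+3-p)\le p\le3t_0$, three of its elements, not necessarily distinct, sum to $p$. This contradicts the rule. ∎
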